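# The Gap Between Decentralized and Centralized Uncoded Cache Placement: 3/2 for One Class of Users, e/(e−1) for Many

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan, Tang and Chen proved that, for equal file sizes and equal caches, the peak rate of the decentralized coded caching scheme of Maddah-Ali and Niesen is at most 1.5 times that of the centralized scheme. This paper determines how far that constant extends. We allow arbitrary file sizes and requests for several files. Users are grouped into classes, whose members have the same cache size and play symmetric roles in the demand model. We compare the best decentralized placement with the best centralized placement. Both are uncoded, are designed with the class sizes known, and are followed by optimal delivery of large files over a shared link. With one class, the ratio of the rates is at most 3/2, for the peak rate and for the average rate under any popularity distribution. With two classes, it can exceed 1.51. With any number of classes it is below $e/(e-1)\approx1.582$, and a family of systems with correlated requests approaches this value. Both 3/2 and $e/(e-1)$ are therefore best possible.

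## I. Introduction

A coded caching system fills the users' caches before the requests are known. It then serves the requests by coded multicast. Maddah-Ali and Niesen gave two ways to fill the caches. In the *centralized* scheme [1], the server arranges the overlaps between caches. In the *decentralized* scheme [2], each user samples bits on its own. The natural question is how much rate is lost by giving up coordination.

For equal files and equal caches, [2] bounded the loss by a factor of 12 and observed numerically that it is at most 1.6. Yan, Tang and Chen [3] proved that the worst factor is exactly 1.5. When there are at least as many files as users, both schemes are optimal for their kind of uncoded placement [4], [5], so this is the true cost of decentralization in that model. The proof in [3] compares two explicit rate formulas.

No such formulas are known once files differ in size or popularity. Random placement is nevertheless the usual design there, and it has been analyzed through comparison with converse bounds. This gives order-optimality results for nonuniform popularity [6], [7] and a logarithmic gap for distinct file sizes [8]. Those converses also cover coded placement, so the resulting gaps do not isolate the cost of decentralization. The works [9], [10] optimize the caching probabilities and derive further lower bounds. Closer in method to this paper, Chen, Shanmugam and Dimakis [11] turn a centralized scheme into a random one by a balls-and-bins assignment. Their caches are not independent, and the rate is multiplied by the largest bin load.

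We find the worst-case cost of decentralization for uncoded placement without computing either optimal rate. It is 3/2 when all users are interchangeable, whatever the file sizes and the demand law. It is $e/(e-1)$ when the users fall into several classes. Thus the constant of [3] fails in general, while the figure 1.6 from [2] remains valid.

Our upper bounds serve the decentralized caches by running a centralized delivery code several times, each time for a random subset of the users. The choice of subsets resembles contention resolution [12], and $e/(e-1)$ is also the correlation gap of monotone submodular functions [13], although we do not use submodularity. For the factor 3/2 we also adapt the covering argument of Tahmasbi, Shahrasbi and Gohari [14] for index coding. Coded placement can behave differently [15], and is not considered here.

Section II describes the model, and Section III states the results. Section IV proves them from four lemmas, and Section V concludes. The lemmas are proved in the Appendix.

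## II. Network Model and Coded Caching Schemes

### A. Network Model

A server holds $N$ independent, uniformly distributed files. File $n$ has $f_nF$ bits, and $F\to\infty$. An error-free shared link connects the server to the users $\mathcal K=\{1,\dots,K\}$. The users are partitioned into classes $\mathcal K_1,\dots,\mathcal K_Q$ of sizes $K_1,\dots,K_Q$. User $k$ belongs to class $c(k)$ and can store $M_{c(k)}F$ bits. A *relabeling* is a permutation of $\mathcal K$ that preserves every class.

1. In the placement phase, each user stores some bits of the files. The *profile* $x=(x_{n,S})$ records that $x_{n,S}F$ bits of file $n$ are stored by exactly the users in $S\subseteq\mathcal K$. It is *feasible* if
$$\sum_Sx_{n,S}=f_n,\qquad \sum_n\sum_{S\ni k}x_{n,S}\le M_{c(k)}$$
for all $n$ and $k$.

2. In the delivery phase, user $k$ requests a set $d_k$ of files, possibly empty. As usual, the demand $d=(d_1,\dots,d_K)$ and the positions of the stored bits are known to all. Let $R(x,d)$ be the infimum of the rates $R$ for which some broadcast of $RF$ bits lets all users decode with vanishing error probability. Nonlinear codes are allowed. This definition applies to any nonnegative array $x$, feasible or not.

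A *demand model* is a nonempty family $\mathcal P$ of distributions on demands that is closed under relabelings. The rate of a profile is
$$R(x)=\sup_{P\in\mathcal P}\ \mathbb E_{d\sim P}\,R(x,d).$$
Point masses give the peak rate over a set of demands. A single distribution gives an average rate. For example, each class may have its own popularity distribution.

### B. Centralized and Decentralized Schemes

The *centralized rate* $R_C$ is the infimum of $R(x)$ over feasible profiles.

A *decentralized placement* cuts each file into finitely many segments and attaches a vector $q=(q_1,\dots,q_Q)$ to each segment. A user of class $c$ stores each bit of the segment with probability $q_c$, independently of all other choices. As $F\to\infty$, the profile tends to
$$z_{n,S}=f_n\,\mathbb E\Big[\prod_{k\in S}q_{c(k)}\prod_{k\notin S}(1-q_{c(k)})\Big],\tag{1}$$
where $q$ is the vector attached to a uniformly chosen bit of file $n$. The *decentralized rate* $R_D$ is the infimum of $R(z)$ over feasible profiles of this form.

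The segments and probabilities may depend on all system parameters, including the class sizes. A user needs to know its class, but has no identity within it.

Nothing is gained by allowing dependence among the bits of one cache. If the caches are independent, and identically distributed within each class, then the expected profile has the form (1). Since $R(x,d)$ is convex in $x$ (Section IV-A), the expected rate is at least the rate of that profile.

The known result for the uniform model is as follows.

**Theorem 1** ([3], with [4], [5]). *Consider one class, $N\ge K\ge2$ files of unit size, and the peak rate over single-file requests. Then $R_C\le R_D\le1.5R_C$. The upper bound is attained at $K=2$, $M=N/2$.*

## III. Main Results

Define
$$\gamma(m)=\sum_{i=1}^m\Big(\frac im\Big)^{m-1}.$$
Its first values are $1,\ 3/2,\ 14/9,\ 25/16$.

**Theorem 2.** *In the model of Section II, for all file sizes, cache sizes and demand models,*
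$$R_C\le R_D\le\gamma R_C,\qquad\text{where }\gamma=\max_c\gamma(K_c)<\frac e{e-1}.\tag{2}$$
*If there is only one class, then*
$$R_D\le\tfrac32R_C.\tag{3}$$

**Theorem 3.** *The following systems exist.*

1. *For every $\varepsilon>0$, a system with equal file sizes, equal cache sizes, single-file requests and a restricted set of demands, in which*
$$R_D>\Big(\frac e{e-1}-\varepsilon\Big)R_C.$$
*This holds for the peak rate and for the average rate under the uniform distribution on that set.*

2. *A system with two classes, in which each user freely picks a set of files from a list belonging to its class, and the peak rates satisfy $R_D>1.51R_C$.*

Firstly, (3) extends the constant of Theorem 1 to arbitrary file sizes, popularities, correlated requests and multiple requests. It is sharp by Theorem 1. The second part of Theorem 3 shows that the assumption of one class cannot be weakened even to two.

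Secondly, (2) and the first part of Theorem 3 show that the supremum of $R_D/R_C$ over all systems is exactly $e/(e-1)$. The lower bounds in Theorem 3 hold against every choice of segments, probabilities and delivery code.

Finally, the upper bounds are constructive and hold demand by demand. From any feasible profile $x$ that is invariant under relabelings, we build one decentralized profile $z$ with the same memory use. It satisfies $R(z,d)\le\gamma R(x,d)$ for every $d$, and $R(z,d)\le\frac32R(x,d)$ for every $d$ if there is one class.

## IV. Proofs of Theorems 2 and 3

### A. Preliminaries

Rescaling $F$ and concatenating codes give
$$R(\lambda x,d)=\lambda R(x,d),\qquad R(x+x',d)\le R(x,d)+R(x',d).$$
In particular, $R(x,d)$ is convex in $x$. Dropping requests cannot increase the rate. Neither can deleting bits, since they can be fixed to a value whose error probability is at most the average.

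The inequality $R_C\le R_D$ is immediate from the definitions. For the upper bounds, averaging a feasible profile over all relabelings keeps it feasible and does not increase $R(x)$. We therefore fix a feasible $x$ that is invariant under relabelings.

The *type* of a set $T$ is $t=(|T\cap\mathcal K_c|)_c$. Let $w_{n,t}$ be the sum of $x_{n,T}$ over all $T$ of type $t$. Define the decentralized profile $z$ by giving file $n$, for each $t$, a segment of size $w_{n,t}$ with
$$q_c=t_c/K_c.$$
Let $\mathsf T$ be a uniform set of type $t$. Let $\mathsf S$ contain the users independently, with these probabilities. For every user $k$,
$$\Pr(k\notin\mathsf T)=\Pr(k\notin\mathsf S).\tag{4}$$
Hence $z$ uses the same memory as $x$ and is feasible.

For $U\subseteq\mathcal K$, let $d^U$ be $d$ with the requests of users outside $U$ dropped, and put
$$x^U_{n,T}=\sum_{T':\,T'\cap U=T}x_{n,T'}.$$
The users in $U$ have the same side information under $x^U$ as under $x$, so
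$$R(x^U,d^U)\le R(x,d).\tag{5}$$
Let $\dot x^U$ be $x^U$ with the entries for $T=\emptyset$ set to zero.

The first lemma lets one delivery problem be served by codes designed for others. A *down-set* is a family of sets closed under taking subsets.

**Lemma 1.** *Let $(y^i,d^i)$, $i\in I$, be finitely many pairs of profiles and demands. Suppose that for every user $k$, every $n\in d_k$ and every down-set $\mathcal S$ of subsets of $\mathcal K\setminus\{k\}$,*
$$\sum_{S\in\mathcal S}z_{n,S}\le\sum_{i:\,n\in d_k^i}\ \sum_{T\in\mathcal S}y^i_{n,T}.\tag{6}$$
*Then $R(z,d)\le\sum_iR(y^i,d^i)$.*

The second lemma shows that a code serving only $U$ leaves room for some uncoded bits.

**Lemma 2.** *Let $x$ be any profile. Order the users as $\pi_1,\dots,\pi_K$, fix $0\le u\le K$, and put $U=\{\pi_1,\dots,\pi_u\}$. For a requested file $n$, let $j(n)$ be the larger of $u$ and the position of the first user requesting it. Let $v_nF$ be the number of its bits stored by none of $\pi_1,\dots,\pi_{j(n)}$. Put $v_n=0$ for unrequested files. Then*
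$$R(\dot x^U,d^U)+\sum_nv_n\le R(x,d).$$

For $u=0$ this is the familiar *acyclic bound* $R(x,d)\ge\sum_nv_n$; see [4], [5].

The last two lemmas are numerical.

**Lemma 3.** *For all $m\ge1$, $\gamma(m)<e/(e-1)$.*

Fix $K$ and $0\le t\le K-1$. Let $H_i$ be the size of the intersection of a uniform $t$-subset of a $(K-1)$-set with a fixed $(i-1)$-subset. For weights $\nu_0,\dots,\nu_K\ge0$, define
$$G(t,b)=\sum_u\nu_u\Big[\frac uK\Pr(H_u\le b)+\frac1K\sum_{i=u+1}^K\Pr(H_i=0)\Big],\tag{7}$$
$$\Phi(t,b)=\Pr\big(\mathrm{Bin}(K-1,t/K)\le b\big).$$
The first term in the bracket is zero when $u=0$.

**Lemma 4.** *For every $K\ge2$ there are weights with $\sum_u\nu_u=3/2$ such that $G(t,b)\ge\Phi(t,b)$ for all $0\le t\le K-1$ and $b\ge0$.*

### B. Proof of the General Upper Bound in Theorem 2

We choose a random set $\mathsf U$ of users, independently in each class and independently of $\mathsf T$.

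Consider a class of size $m$. Let $\varphi$ be a uniformly random map from the class to itself, and let $\Delta$ be the size of its image. Identify the class with $\{1,\dots,m\}$. Given which values of $\varphi$ coincide, each of the $\Delta$ distinct values is equally likely to be the largest. Thus
$$\mathbb E[1/\Delta]=\Pr\big(\varphi(1)\ge\varphi(j)\text{ for all }j\big)=\gamma(m)/m.$$

Let $\mathsf U$ contain $u$ users of this class with probability
$$\frac{\Pr(\Delta=u)}{u\,\mathbb E[1/\Delta]},$$
chosen uniformly given $u$. For each user $k$ in the class,
$$\Pr(k\in\mathsf U)=\frac1{m\,\mathbb E[1/\Delta]}=\frac1{\gamma(m)}\ge\frac1\gamma.\tag{8}$$

Fix a user $k$ and a type $t$ with $t_{c(k)}<K_{c(k)}$. Condition on $k\in\mathsf U$, $k\notin\mathsf T$ and $k\notin\mathsf S$. We compare $\mathsf T\cap\mathsf U$ with $\mathsf S$ inside each class $c$, writing $m=K_c$.

*Case $c=c(k)$.* Given $k\in\mathsf U$, the size of $\mathsf U\cap\mathcal K_c$ has the law of $\Delta$. So this set has the law of the image of $\varphi$ given $\varphi(k)=k$. The image meets $\mathsf T$ in at most $|\{j\ne k:\varphi(j)\in\mathsf T\}|$ points. This count has law $\mathrm{Bin}(m-1,t_c/m)$, which is the law of $|\mathsf S\cap\mathcal K_c|$.

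*Case $c\ne c(k)$.* The weight $1/u$ is decreasing, so $|\mathsf U\cap\mathcal K_c|$ is stochastically at most $\Delta$. The image of $\varphi$ meets $\mathsf T$ in at most $|\{j:\varphi(j)\in\mathsf T\}|$ points. This count has law $\mathrm{Bin}(m,t_c/m)$, again the law of $|\mathsf S\cap\mathcal K_c|$.

In each class, both $\mathsf T\cap\mathsf U$ and $\mathsf S$ are uniform subsets of $\mathcal K_c\setminus\{k\}$ given their sizes. Different classes are independent. We can therefore couple the conditioned sets so that $\mathsf T\cap\mathsf U\subseteq\mathsf S$.

Together with (4) and (8), this gives, for every down-set $\mathcal S$ of subsets of $\mathcal K\setminus\{k\}$,
$$\Pr(\mathsf S\in\mathcal S)\le\gamma\Pr(k\in\mathsf U,\ \mathsf T\cap\mathsf U\in\mathcal S).$$
The same holds trivially when $t_{c(k)}=K_{c(k)}$.

Multiply by $w_{n,t}$ and sum over $t$. The result is condition (6) for the pairs $\big(\gamma\Pr(\mathsf U=U)\,x^U,\ d^U\big)$, $U\subseteq\mathcal K$. Lemma 1 and (5) yield
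$$R(z,d)\le\gamma R(x,d)$$
for every $d$. Take expectations, the supremum over $\mathcal P$, and the infimum over $x$. With Lemma 3, this proves (2).

### C. Proof of the Upper Bound for One Class in Theorem 2

The case $K=1$ follows from (2). Let $K\ge2$, and take the weights of Lemma 4. For each ordering $\pi$ and each $u$, use the notation of Lemma 2 to form two pairs:

- the pair $(\dot x^U,d^U)$;
- the pair in which file $n$ has size $v_n$, nothing is stored, and everyone requests every file.

The second pair has rate at most $\sum_nv_n$. Scale both profiles by $\nu_u/K!$. By Lemma 2, the rates of all these pairs add up to at most $\frac32R(x,d)$. It remains to check (6).

Fix $k$ and $n\in d_k$. Both sides of (6) are linear in the numbers $w_{n,t}$, so we treat one $t$ at a time. For $t=K$ the left side is zero, so let $t\le K-1$. Let $i$ be the position of $k$ in $\pi$.

*Case $i\le u$.* Here $j(n)=u$. The first pair accounts for the bits with $\mathsf T\cap U\ne\emptyset$, and the second for those with $\mathsf T\cap U=\emptyset$. Before scaling, they contribute $w_{n,t}\Pr(\mathsf T\cap U\in\mathcal S)$ to the right side of (6).

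*Case $i>u$.* Here $j(n)\le i$, even if other users also request file $n$. The second pair places mass at least
$$w_{n,t}\Pr(\mathsf T\cap\{\pi_1,\dots,\pi_i\}=\emptyset)$$
on the empty set.

Add these contributions with weights $\nu_u/K!$, and divide by $w_{n,t}\Pr(k\notin\mathsf T)$. We obtain a measure $\sigma$ on the subsets of $\mathcal K\setminus\{k\}$ that is invariant under permutations. Its mass on sets of size at most $b$ is $G(t,b)$. By (4), it suffices to show that
$$\sigma(\mathcal S)\ge\Pr(\mathsf S\in\mathcal S\mid k\notin\mathsf S).$$

Let $\theta_b$ be the fraction of the $b$-subsets of $\mathcal K\setminus\{k\}$ that lie in $\mathcal S$, and put $\theta_K=0$. Since $\mathcal S$ is a down-set, $\theta_b$ is nonincreasing. Summation by parts and Lemma 4 give
$$\sigma(\mathcal S)=\sum_{b=0}^{K-1}(\theta_b-\theta_{b+1})G(t,b)\ge\sum_{b=0}^{K-1}(\theta_b-\theta_{b+1})\Phi(t,b)=\Pr(\mathsf S\in\mathcal S\mid k\notin\mathsf S).$$
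Lemma 1 now gives $R(z,d)\le\frac32R(x,d)$ for every $d$, and (3) follows.

### D. Proof of the First Part of Theorem 3

Fix $m\ge2$, and take $Q=m^2-1$ classes of $m$ users each. For every set $H$ of $m-1$ classes there are $m$ files $W_{H,1},\dots,W_{H,m}$. There is one further file $W_0$. All files have unit size, and every cache has size
$$M=\binom{Q-1}{m-2}.$$

An admissible demand is specified as follows. Choose a set $A$ of $m$ classes. For each $c\in A$, the users of class $c$ request the $m$ files $W_{A\setminus\{c\},i}$, one each, in any order. All other users request $W_0$.

*Centralized rate.* Cut $W_{H,i}$ into $m^{m-1}$ equal parts, indexed by the choices of one user from each class in $H$. Store each part at the chosen users. A user of class $c$ stores a fraction $1/m$ of $m$ files for each $H\ni c$, which is exactly $M$.

For every choice $J$ of one user from each class in $A$, send the XOR, over $k\in J$, of the part of $k$'s file indexed by $J\setminus\{k\}$. Each $k\in J$ knows all terms except its own. There are $m^m$ such transmissions. Sending $W_0$ as well gives
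$$R_C\le m+1.$$

*Decentralized rate.* Fix a feasible decentralized placement. Let $c_1,\dots,c_m$ be a uniformly random sequence of distinct classes, and let $A$ be their set. Apply the acyclic bound with these classes first, in this order.

Fix $j$, and put $H=A\setminus\{c_j\}$. Let $q$ be the vector of a uniform bit of the files $W_{H,i}$. On average, the files requested by class $c_j$ contribute at least
$$m\,\mathbb E\prod_{l\le j}(1-q_{c_l})^m\ \ge\ m\,\mathbb E\Big(1-\sum_{l\le j}q_{c_l}\Big)_+^m.\tag{9}$$

The set $H$ is uniformly distributed. Summing the memory constraint over the classes gives
$$m\binom Q{m-1}\,\mathbb E\sum_cq_c\le QM=(m-1)\binom Q{m-1}.$$
Given $H$ and the bit, each $c_l$ with $l<j$ is uniform on the $m-1$ classes in $H$. The class $c_j$ is uniform on the $m(m-1)$ classes outside $H$. Therefore
$$\mathbb Eq_{c_l}\le\frac1m\quad(l<j),\qquad\mathbb Eq_{c_j}\le\frac1{m^2}.$$

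Apply Jensen's inequality to (9) and sum over $j$. For the uniform average, and hence also for the peak rate,
$$\frac{R_D}{R_C}\ge\frac m{m+1}\sum_{j=0}^{m-1}\Big(1-\frac jm-\frac1{m^2}\Big)^m.$$
All terms are positive, and the $j$th tends to $e^{-j}$. By Fatou's lemma, the lower limit as $m\to\infty$ is at least $\sum_{j\ge0}e^{-j}=e/(e-1)$.

### E. Proof of the Second Part of Theorem 3

Class 1 has $m\ge2$ users, and class 2 has two. The library consists of a set $\mathcal A$ of $m^3$ files of size 1 and a set $\mathcal B$ of $m$ files of size $2m$. The cache sizes are
$$M_1=2m,\qquad M_2=m^3+m^2.$$
A user of class 1 requests any one file of $\mathcal A$. A user of class 2 requests all of $\mathcal A$ and any one file of $\mathcal B$.

*Centralized rate.* Cut each $B\in\mathcal B$ into unit parts $B[i,j]$, with $1\le i\le m$ and $j=1,2$. User $i$ of class 1 stores all parts $B[i,1]$ and $B[i,2]$. User $j$ of class 2 stores $\mathcal A$ and all parts $B[i,j]$.

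Suppose that class 1 requests $A_1,\dots,A_m$, and that class 2 requests $B_1,B_2$ from $\mathcal B$. The $m$ transmissions
$$A_i\oplus B_1[i,2]\oplus B_2[i,1]$$
serve everyone. Thus $R_C\le m$.

*Decentralized rate.* Consider a feasible decentralized placement with peak rate $\rho m$. We may assume $\rho\le2$.

A user of class 2 then misses at most $2m$ units of $\mathcal A$, so it stores at most $m^2+2m$ units of $\mathcal B$. For the vector $(q_1,q_2)$ of a uniform bit of $\mathcal B$, this and the value of $M_1$ give
$$\mathbb Eq_2\le\frac12+\frac1m,\qquad\mathbb Eq_1\le\frac1m.$$
A user of class 1 stores at most a fraction $2/m^2$ of $\mathcal A$. So at least a fraction $1-2/m$ of $\mathcal A$ is stored by nobody in class 1.

Put
$$s=\tfrac12-q_2,\qquad h=2(1-q_2)+2(1-q_2)^2=\tfrac32+4s+2s^2,$$
$$v=(1-q_1)^{m/2},\qquad v_0=(1-1/m)^{m/2},\qquad\tau=v-v_0.$$
Then $\mathbb Es\ge-1/m$. Jensen's inequality gives $\mathbb E\tau\ge0$.

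Let class 1 request distinct random files of $\mathcal A$, and let class 2 request distinct random files of $\mathcal B$. Apply the acyclic bound once with class 2 first and once with class 1 first. This gives
$$\rho\ge\mathbb Eh,\qquad\rho\ge1-\frac2m+\mathbb E[v^2h].\tag{10}$$

Expanding, we have
$$(4+v^2)h\ge(4+v_0^2)\big(\tfrac32+4s\big)+3v_0\tau+\Big[\tfrac32\tau^2+4(v+v_0)s\tau+8s^2\Big].$$
Since $v\le1$ and $v_0<0.61$, we have $(v+v_0)^2<3$. The bracket is therefore nonnegative.

Adding four times the first bound in (10) to the second gives
$$5\rho\ge1-\frac2m+(4+v_0^2)\Big(\frac32-\frac4m\Big).$$
The right side tends to $7+3/(2e)>7.551$. Hence $R_D>1.51\,m\ge1.51R_C$ for large $m$.

## V. Conclusions

For uncoded placement on a shared link with known class sizes, the worst-case cost of decentralization is exactly 3/2 with one class of users and exactly $e/(e-1)$ in general. In the systems that approach $e/(e-1)$, every class grows without bound, and so does the library. Large populations alone therefore do not close the gap. This is consistent with the limit of 1 proved in [3], where the library is fixed.

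We have not determined the worst ratio for a fixed number $Q\ge2$ of classes, or for the peak rate when users choose their requests freely from class-dependent lists. In both cases it lies between 1.51 and $e/(e-1)$.

## Appendix

### A. Proof of Lemma 1

Fix a large integer $L$, and view blocks of $\ell=\lfloor F/L\rfloor$ bits as symbols of $\mathrm{GF}(2^\ell)$. From the part $(n,S)$ of $z$, take
$$a_{n,S}=\max\{0,\ \lfloor Lz_{n,S}\rfloor-|I|2^K\}$$
*real symbols*. Send all remaining bits uncoded, at rate $O(1/L)$.

For each $i$, $n$ and $T$, form $\lfloor Ly^i_{n,T}\rfloor$ *virtual symbols*. Each is a linear combination of the real symbols in the parts $(n,S)$ with $S\supseteq T$, plus an independent uniform dither known to everyone.

Every user in $T$ can compute these symbols. The dithers make all virtual symbols independent and uniform. The server can thus run a code for each pair $(y^i,d^i)$ on them, at total rate arbitrarily close to $\sum_iR(y^i,d^i)$ or less. User $k$ learns the virtual symbols of file $n$ for all $i$ with $n\in d_k^i$.

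Fix $k$ and $n\in d_k$. Join each real symbol of file $n$ unknown to $k$ to the learned virtual symbols in which it occurs. Take any nonempty set of these real symbols, and let $\mathcal S$ be the down-set generated by their indices $S$. The set has at most $\sum_{S\in\mathcal S}a_{n,S}$ elements. By (6), the number of its neighbors is at least
$$L\sum_{S\in\mathcal S}z_{n,S}-|I|2^K\ \ge\ \sum_{S\in\mathcal S}a_{n,S}.$$
The last inequality holds because at least one of these $a_{n,S}$ is positive.

By Hall's theorem, a matching covers all the unknown real symbols. So some square minor containing all the unknowns is a nonzero polynomial in the coefficients of the combinations. The product of these minors over all $(k,n)$ has degree independent of $\ell$. For large $\ell$, we can choose coefficients at which it does not vanish, and then all users decode.

Finally, fix the dithers to a value whose error probability is at most the average, and let $L\to\infty$. ∎

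### B. Proof of Lemma 2

The covering step follows the idea of [14, Theorem 2].

Let $A$ be the bits stored by at least one user in $U$. Let $V$ be the bits counted by the $v_n$; these are disjoint from $A$. Take a code of length $\ell$ for $(x,d)$ with vanishing error probability. Fix all bits outside $A\cup V$ without increasing that probability. The broadcast is now a function $X(a,v)$ of the values of $A$ and $V$. Call $(a,v)$ *good* if all users decode correctly.

For a good pair, $v$ can be recovered from $a$ and $X(a,v)$ as follows.

- The caches of the users in $U$ lie in $A$. Their decoders reveal the bits of $V$ in all files with $j(n)=u$.
- For $i=u+1,\dots,K$ in turn, every bit of $V$ stored by $\pi_i$ belongs to a file with $j(n)<i$, and is already known. So the decoder of $\pi_i$ can be run. It reveals all files with $j(n)=i$.

By Markov's inequality, for all but a vanishing fraction of the values $a$, at least half of the pairs $(a,v)$ are good. For each such $a$, the good pairs produce at least $2^{|V|-1}$ distinct broadcasts.

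Draw a list of $\lceil F\,2^{\ell-|V|+1}\rceil$ independent uniform words of length $\ell$. For each such $a$, the list misses all these broadcasts with probability at most $e^{-F}$. Hence some fixed list contains one of them for all but a vanishing fraction of the values $a$.

Given $a$, the server sends the index of such a word, using $\ell-|V|+O(\log F)$ bits. The users in $U$ apply their original decoders to that word and recover their requested bits of $A$. This is a code for $(\dot x^U,d^U)$ with the required rate. ∎

### C. Proof of Lemma 3

The cases $m\le2$ are clear, so let $m\ge3$. Let $B_r$ be the Bernoulli numbers, with $B_1=1/2$. Faulhaber's formula and the generating function of the $B_r$ give
$$\gamma(m)=\sum_{r\ge0}\frac{B_r}{r!}p_r,\qquad\frac e{e-1}=\sum_{r\ge0}\frac{B_r}{r!}.$$
Here $p_r=\prod_{i=0}^{r-1}(1-i/m)$ for $r<m$, and $p_r=0$ for $r\ge m$.

We have $p_0=p_1=1$, $B_2=1/6$ and $B_3=0$. For $r\ge4$,
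$$0\le1-p_r\le\frac{r(r-1)}{2m},\qquad\frac{|B_r|}{r!}\le\frac{2\zeta(r)}{(2\pi)^r}\le\frac4{6^r}.$$
Therefore
$$\frac e{e-1}-\gamma(m)\ge\frac1m\Big(\frac1{12}-\sum_{r\ge4}\frac{2r(r-1)}{6^r}\Big)>\frac1m\Big(\frac1{12}-0.03\Big)>0.\qquad∎$$

### D. Proof of Lemma 4

All our weights satisfy $\sum_uu\nu_u=K$. Since $H_u\le t$, this gives $G(t,b)\ge1$ for $b\ge t$. Only $0\le b<t$ remains.

*Case $2\le K\le6$.* Equation (7) can be written as
$$G(t,b)=\frac1{K\binom{K-1}t}\sum_u\nu_u\Big[u\sum_{j\le b}\binom{u-1}j\binom{K-u}{t-j}+\binom{K-u}{t+1}\Big].$$
Take $\nu_0=0$ and the weights in the following table. Values are listed for $b=0,\dots,t-1$. Decimals are rounded down for $G$ and up for $\Phi$.

| $K$ | $(\nu_1,\dots,\nu_K)$ | $t$ | $G(t,b)$ | $\Phi(t,b)$ |
|---|---|---|---|---|
| 2 | (1, 1/2) | 1 | 1/2 | 1/2 |
| 3 | (1/3, 5/6, 1/3) | 1 | 4/9 | 4/9 |
| | | 2 | 1/9, 2/3 | 1/9, 5/9 |
| 4 | (.1, .6, .5, .3) | 1 | .425 | .422 |
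| | | 2 | .133, .583 | .125, .5 |
| | | 3 | .025, .325, .7 | .016, .157, .579 |
| 5 | (.1, .1, .8, .2, .3) | 1 | .415 | .410 |
| | | 2 | .136, .556 | .130, .476 |
| | | 3 | .035, .305, .665 | .026, .180, .525 |
| | | 4 | .02, .06, .54, .7 | .002, .028, .181, .591 |
| 6 | (.1, 0, .3, .8, 0, .3) | 1 | .41 | .402 |
| | | 2 | .136, .546 | .132, .461 |
| | | 3 | .04, .29, .655 | .032, .188, .5 |
| | | 4 | .02, .08, .49, .703 | .005, .046, .210, .540 |
| | | 5 | .016, .016, .166, .7, .7 | .001, .004, .036, .197, .599 |

*Case $K\ge7$.* Take
$$\nu_u=\tfrac54\Pr\big(\mathrm{Bin}(K,3/5)=u\big)+\tfrac14\mathbf 1\{u=K\}.$$
The second term contributes nothing to $G(t,b)$ for $b<t$.

To evaluate the first term, order the users by independent uniform labels in $[0,1]$, and let $U$ consist of those with label at most $3/5$. If user $k$ lies in $U$, the number of $t$ given other users in $U$ is $\mathrm{Bin}(t,3/5)$. If its label is $\xi>3/5$, all $t$ of them come after it with probability $(1-\xi)^t$. Hence, for $b<t$,
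$$G(t,b)=\frac34\Pr\big(\mathrm{Bin}(t,3/5)\le b\big)+\frac54\cdot\frac{(2/5)^{t+1}}{t+1}.\tag{11}$$

We need three estimates of $\Phi$. The inequality $-\ln(1-y)\ge2y/(2-y)$ gives
$$\Phi(t,0)=(1-t/K)^{K-1}\le e^{-t}\qquad(t\ge2).\tag{12}$$

Next, $\Phi(t,t-1)=\Pr(Y>t/K)$, where $Y\sim\mathrm{Beta}(t,K-t)$ has mean $t/K$ and a log-concave density. Any real random variable with a log-concave density satisfies $\Pr(Y\le\mathbb EY)\ge1/e$ [16, Lemma 5.4]. For $1<a<a'$, the median of $\mathrm{Beta}(a,a')$ is at most its mean [17]. Thus
$$\Phi(t,t-1)\le1-1/e\quad(t\ge1),\qquad\Phi(t,t-1)\le1/2\quad(t=2,3).\tag{13}$$

Write $\alpha_b=\Pr(\mathrm{Bin}(K-1,t/K)=b)$.

- If $t=1$, then $G(1,0)=0.4>(6/7)^6\ge(1-1/K)^{K-1}=\Phi(1,0)$.

- If $t=2$, then (11) gives $G(2,0)>0.146>e^{-2}$ and $G(2,1)>0.506$. Now use (12) and (13).

- If $t=3$, then $G(3,b)=0.056,\ 0.272,\ 0.596$ for $b=0,1,2$. The first and last values suffice by (12) and (13). Also, $\alpha_1\ge3\alpha_0$ and $\alpha_2\ge\frac32\alpha_1$, so $\alpha_0+\alpha_1\le\alpha_2$. Hence $\Phi(3,1)\le\frac12\Phi(3,2)\le\frac14$.

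- If $t\ge4$, put $\beta_b=\frac34\Pr(\mathrm{Bin}(t,3/5)=b)$. Then
$$\beta_0=\tfrac34(2/5)^t\ge e^{-t}\ge\alpha_0.$$
The ratio of consecutive terms of $\alpha_b/\beta_b$ is a positive constant times $(K-1-b)/(t-b)$, which is nondecreasing in $b$. So $\alpha_b/\beta_b$ is log-convex, and $\alpha_b\le\beta_b$ holds exactly on an initial interval of $\{0,\dots,t-1\}$. The partial sums of $\beta_b-\alpha_b$ therefore start nonnegative, rise, and then possibly fall. It suffices to check $b=t-1$, where (13) gives
$$\sum_{b<t}\beta_b=\tfrac34\big(1-(3/5)^t\big)\ge0.6528>1-1/e\ge\Phi(t,t-1).$$

This covers all cases. ∎
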